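\documentclass{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\rM}{\mathcal{M}}
\newcommand{\sfg}{\mathsf{g}}
\newcommand{\pa}{\partial}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\Gr}{\mathrm{Gr}}

\begin{document}
\title[Ambient dimension and sparse metric operators]{Ambient dimension of Riemannian manifolds with diagonal or sparse metric operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

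\begin{abstract}
An embedded ambient structure presents a Riemannian $n$-manifold by a differentiable embedding in $\R^N$ and a positive-definite matrix function, the metric operator. We ask how large $N$ must be when the form of this matrix is prescribed. For any linear constraints on the matrix, we determine the threshold up to lower-order terms by a rank computed from the constraints. A diagonal operator halves the dimension in the theorems of Janet--Cartan and Nash. Every analytic metric is locally $\sum_{a=1}^N w_a\,df_a^2$ with $w_a>0$ if and only if $N\ge n(n+1)/4$. Generic smooth metrics have this form locally when $N>n(n+1)/4$, and every smooth metric on a closed manifold has it globally with $N=n^2/4+O(n)$. We also obtain the exact local analytic threshold for block-diagonal operators with small blocks, and the asymptotic global threshold for operators with boundedly many entries per row.
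\end{abstract}
\maketitle

\section{Introduction}
Nguyen \cite{Ng} describes a Riemannian manifold $(\rM,g)$ of dimension $n$ by an embedding $f:\rM\to\R^N$ and a {\it metric operator} $\sfg$, a function from $\rM$ to positive-definite matrices, such that
$$g=\langle df,\sfg\,df\rangle .$$
If $\sfg$ is unrestricted, any embedding will do, so $N=2n$ is enough. If $\sfg$ is the identity, the embedding is isometric, and a generic metric needs $N\ge n(n+1)/2$ even locally. The formulas of \cite{Ng} for the connection and the curvature apply, invert and differentiate $\sfg$, so one would like $N$ to be small and $\sfg$ to be simple. This suggests a question between the two extremes. {\it How large must the ambient space be if the metric operator is required to be diagonal, or to satisfy any other given linear constraints?}

We require $\sfg-I$ to lie in a linear space $\cL$ of symmetric matrices, which we call a {\it pattern}. Let $\rho_k$ be the dimension of the space of quadratic forms that $\cL$ induces on a generic $k$-plane, and put $s_n=n(n+1)/2$. We show that $N+\rho_n$ plays the part of the ambient dimension in the isometric embedding theorems. If $N+\rho_n<s_n$, a generic metric has no such description, even locally (Proposition \ref{prop:lower}). In the other direction (Theorems \ref{th:local} and \ref{th:global}), it is enough that
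$$\begin{array}{ll}
N+\rho_{n-1}\ge s_n &\text{for every analytic metric, locally,}\\
N+\rho_n\ge s_n+n &\text{for every smooth metric, locally,}\\
N+\rho_n\ge s_n+n^{3/2}+4n+5 &\text{for every smooth metric on a closed manifold.}
\end{array}$$

The main case is that of a {\it diagonal metric operator}, where the equation reads
\begin{equation}\label{eq:diag}
g=w_1\,df_1^2+\dots+w_N\,df_N^2,\qquad w_a>0 .
\end{equation}
For $N=n$ this asks for orthogonal coordinates, which exist in dimensions two and three but in general not beyond. We show in Theorem \ref{th:diag} that the least $N$ that works locally for all analytic metrics is exactly
$$\lceil n(n+1)/4\rceil=2,\ 3,\ 5,\ 8,\ 11,\ 14,\dots\qquad(n=2,3,4,5,6,7,\dots).$$
The same number is optimal for generic smooth metrics when $n\equiv1,2\pmod 4$, and at most one more term is needed otherwise. For $n\ge7$, every closed smooth Riemannian manifold has a global decomposition \eqref{eq:diag}, with $f$ an embedding and $N=\lceil(n+1)(n+10)/4\rceil$. For $n\ge11$ this is less than the dimension a generic metric needs for a local isometric embedding.

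The reason for the saving is that a variation of $\sfg$ enters the linearized equation without derivatives, like a normal variation of $f$. It differs from a normal variation in having zero length, and in having no effect at all when it vanishes on the tangent plane. The number of effective variations changes from point to point, and the global construction has to keep it under control.

\section{Related works}
Ambient structures and metric operators are from \cite{Ng}. For $\cL=0$ our analytic theorem is that of Janet and Cartan \cite{Ja,Ca}, and for $\cL=\R I$ it is the conformal embedding theorem of Jacobowitz and Moore \cite{JM}. For $N=n$ the problem is one of normal forms: see \cite{DY} for smooth orthogonal coordinates in dimension three, and \cite{GV} for block-diagonal forms in dimension four.

Nash \cite{Na54} obtained \eqref{eq:diag} locally with $s_n$ terms, which are now called primitive metrics. The closest recent work we know is by Su and Zhang \cite{SZ}. They treat a linear version, with constant directions and modulo a symmetric gradient, and save $O(\log n)$ terms with estimates that lose no derivatives. They note that the problem of minimal decompositions is posed by Gromov in \cite[Question 60]{Gr17}, and our diagonal case bears on that question. We have not found the question for general patterns in the literature.

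Our methods adapt classical ones. Lemma \ref{lem:janet} follows Janet's induction. Free maps and the algebraic inversion of the linearized equation are due to Nash \cite{Na56}. Adding $d\psi^2$ to a metric by thickening the manifold and winding around a small circle is a device from Gromov and Rokhlin \cite{GR}; see also \cite[\S3.1]{Gr86}. Inverting a generic underdetermined operator by counting jets of its adjoint is Gromov's idea \cite[\S2.3.8]{Gr86}, applied to isometric immersions by De Leo \cite{DL}. The ranks of block-diagonal and sparse patterns are computed from \cite{CCG} and \cite{Ed}.

\section{Notations}
Throughout, $N\ge n\ge2$, $\cE=\R^N$ with its standard inner product, and $s_k=k(k+1)/2$. We identify the space $\Sym_k$ of symmetric $k\times k$ matrices with the quadratic forms on $\R^k$. Products of $1$-forms are symmetric products. The Grassmannian of $n$-planes in $\cE$ is $\Gr$. The empty set has infinite codimension. Smooth means $C^\infty$, and a closed manifold is compact without boundary.

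Formal power series carry the topology of coefficientwise convergence. A statement holds for {\it generic} metrics near $0\in\R^n$ if it holds for all smooth metrics whose Taylor series at $0$ lies in some open dense set. The $m$-jets of functions at a point of $\R^n$ form a space of dimension $\binom{n+m}{n}$. We will use
\begin{equation}\label{eq:count}
p\binom{n+m+1}{n}<(p+1)\binom{n+m}{n}\qquad\text{for } m=ns_n,\quad 0\le p\le s_n,
\end{equation}
which is equivalent to $pn<m+1$.

\section{Patterns of metric operators: rank, linearization, and free pairs}
\subsection{Patterns and their ranks}
\begin{definition}
A {\it pattern} is a linear subspace $\cL\subset\Sym_N$. A {\it pair} on a manifold $X$ is a smooth map $F=(f,\sfg)$, where $f$ has values in $\cE$ and $\sfg$ has positive-definite values in $I+\cL$. It {\it induces} the tensor $\cD F=\langle df,\sfg\,df\rangle$. An {\it $\cL$-structure} of $(\rM,g)$ is a pair with $\cD F=g$ such that $f$ is an embedding.
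\end{definition}
Thus an $\cL$-structure is an embedded ambient structure in the sense of \cite{Ng} whose metric operator lies in $I+\cL$. For a subspace $V\subset\cE$, let $\rho(V)$ be the dimension of the space $\cL|_V$ of restrictions to $V$ of the forms in $\cL$. Let $\rho_k$ be the maximum of $\rho(V)$ over $k$-planes. For $V'\subset V$, restriction of forms gives
\begin{equation}\label{eq:mono}
\rho(V')\le\rho(V)\le\rho(V')+s_{\dim V}-s_{\dim V'} .
\end{equation}
For a linear map $\ell$ into $\cE$ we write $\rho(\ell)$ for $\rho$ of its image. This equals $\dim\ell^*\cL$.

\begin{example}\label{ex:diag}
Let $\cL$ be the space of diagonal matrices. For $\ell=(\ell_1,\dots,\ell_N):\R^k\to\cE$, the space $\ell^*\cL$ is spanned by the $\ell_a^2$. Squares of linear forms span $\Sym_k$, so $\rho_k=\min(N,s_k)$.
\end{example}

\subsection{The linearized equation}
Let $\cW=\cE\oplus\cL$. Given a pair $F$ and local coordinates on $X$, define linear forms in $Z=(u,U)\in\cW$, depending on the point of $X$, by
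\begin{equation}\label{eq:theta}
\begin{gathered}
\theta_i(Z)=\langle\sfg\,\pa_if,u\rangle,\\
\theta_{ij}(Z)=\big\langle\sfg\,\pa_i\pa_jf+\tfrac12(\pa_i\sfg)\pa_jf+\tfrac12(\pa_j\sfg)\pa_if,\ u\big\rangle-\tfrac12\langle\pa_if,U\pa_jf\rangle .
\end{gathered}
\end{equation}
The three terms with a factor $\frac12$ correspond to the three terms of the tensor $\mathring\Gamma$ of \cite{Ng}. We call $F$ {\it free} at a point if the $\theta_i$ and $\theta_{ij}$ $(i\le j)$ are linearly independent there, and free if this holds everywhere. The map $f$ of a free pair is an immersion.

\begin{lemma}\label{lem:lin}
The linearization $P_F$ of $\cD$ at $F$ is given, for $Z:X\to\cW$, by
\begin{equation}\label{eq:lin}
(P_FZ)_{ij}=\pa_i(\theta_j(Z))+\pa_j(\theta_i(Z))-2\theta_{ij}(Z).
\end{equation}
Freeness does not depend on the coordinates, and the composition of a free pair with an immersion into $X$ is free. If $F$ is free, $P_F$ has a right inverse $Q_F$ of order zero, with coefficients that are smooth functions of the $2$-jet of $F$.
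\end{lemma}
\begin{proof}
Both sides of \eqref{eq:lin} equal $\langle\pa_iu,\sfg\pa_jf\rangle+\langle\pa_if,\sfg\pa_ju\rangle+\langle\pa_if,U\pa_jf\rangle$. By the chain rule, the forms of $F\circ\phi$ are
\begin{equation}\label{eq:chain}
\theta'_p=\sum_i\pa_p\phi^i\,\theta_i,\qquad
\theta'_{pq}=\sum_{i,j}\pa_p\phi^i\,\pa_q\phi^j\,\theta_{ij}+\sum_i\pa_p\pa_q\phi^i\,\theta_i ,
\end{equation}
which gives the second statement. For a symmetric tensor $e$, let $Q_Fe$ be the shortest solution, in a fixed Euclidean norm on $\cW$, of $\theta_i(Z)=0$, $\theta_{ij}(Z)=-\frac12e_{ij}$. This system is independent of the coordinates by \eqref{eq:chain}, and $P_FQ_Fe=e$ by \eqref{eq:lin}.
\end{proof}

We use Gromov's form of the Nash implicit function theorem (\cite[\S2.3.2]{Gr86}, restated in \cite[Theorem 1 and Corollary 1]{DL}). {\it Let $\cD$ be a smooth nonlinear differential operator between sections of bundles over a manifold $Y$. Let $\cA$ be the set of smooth sections whose $r$-jets lie in a given open set. Suppose that the linearization at each $F\in\cA$ has a right inverse which is a linear differential operator of fixed order, whose coefficients are smooth functions of the $r$-jet of $F$. Then $\cD$ is an open map on $\cA$ in the fine $C^\infty$ topologies.}

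By Lemma \ref{lem:lin} this applies to free pairs. It also applies to families of free pairs, where $Y$ is open in $X\times\R^p$ and $\cD$ differentiates only along $X$. A third choice of $\cA$ appears in Lemma \ref{lem:generic}.

\begin{lemma}\label{lem:flat}
Let $\cD$ and $\cA$ be as in Gromov's theorem, and let $C\subset Y$ be a compact submanifold. Suppose $F\in\cA$ is defined near $C$, and $e=g-\cD F$ vanishes to infinite order on $C$. Then there is $F'\in\cA$ with $\cD F'=g$ near $C$, whose $2$-jet along $C$ is as close as we wish to that of $F$.
\end{lemma}
\begin{proof}
Take cutoff functions $\chi_\epsilon$, equal to $1$ within distance $\epsilon$ of $C$ and supported within distance $2\epsilon$, with $j$-th derivatives $O(\epsilon^{-j})$. Then $\chi_\epsilon e\to0$ in $C^\infty$, with supports in a fixed compact set. By openness, for small $\epsilon$ we can solve $\cD F'=\cD F+\chi_\epsilon e$ in any prescribed neighborhood of $F$.
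\end{proof}

\section{Local ambient structures}
\subsection{A lower bound}
\begin{proposition}\label{prop:lower}
If $N+\rho_n<s_n$, a generic metric has no $\cL$-structure on any neighborhood of $0\in\R^n$.
\end{proposition}
In particular, some metrics with polynomial coefficients have none, and every $n$-manifold carries a metric without an $\cL$-structure.
\begin{proof}
Fix a basis $\{B_\nu\}$ of $\cL$ and suppose $g=\cD F$ near $0$. The function $\rho(df_x)$ is lower semicontinuous with finitely many values, so it is locally constant on a dense open set. Near a point $x$ of this set, some of the tensors $f^*B_\nu$, say those with $\nu\in J$, form a basis of $f^*\cL$. Hence
$$g=\langle df,df\rangle+\sum_{\nu\in J}w_\nu\,f^*B_\nu,\qquad |J|\le\rho_n,$$
with smooth $w_\nu$. So the $m$-jet of $g$ at $x$ is a polynomial function, depending only on $J$, of the $(m+1)$-jets of at most $s_n-1$ functions. Take $m=ns_n$. By \eqref{eq:count}, the images of these finitely many polynomial maps form a semialgebraic set of positive codimension in the space of $m$-jets of symmetric tensors. Its closure is nowhere dense and, by continuity, contains the $m$-jet of $g$ at $0$.
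\end{proof}

\subsection{Existence}
A pair near $0\in\R^n$, or a formal pair at $0$, is called {\it regular} if the forms $\theta_i$ $(i\le n)$ and $\theta_{ij}$ $(i\le j\le n-1)$ are independent at $0$. There are $s_n$ of these forms. Free pairs are regular.

\begin{lemma}\label{lem:janet}
Let $F^0$ be a regular analytic pair. For every formal symmetric tensor $g$ in a neighborhood of the Taylor series of $g^0=\cD F^0$, there is a formal pair $F^g$ with $\cD F^g=g$. It depends continuously on $g$, equals $F^0$ for $g=g^0$, and converges if $g$ converges.
\end{lemma}
\begin{proof}
We construct $F=F^g$ successively on $\R^0\subset\R^1\subset\dots\subset\R^n$, starting with $F(0)=F^0(0)$. Suppose this is done on $\R^k$, $k<n$, with all the stated properties. Write $t=x_{k+1}$, let $i,j\le k$, and restrict all data to $\R^{k+1}$. For a symmetric tensor $e$ put $c_{ij}(e)=\frac12(\pa_ie_{jt}+\pa_je_{it}-\pa_te_{ij})$. Any extension $F$ satisfies
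\begin{equation}\label{eq:first}
\theta_i(\pa_tF)=(\cD F)_{it},\qquad\theta_t(\pa_tF)=(\cD F)_{tt},\qquad\theta_{ij}(\pa_tF)=c_{ij}(\cD F),
\end{equation}
where the last identity is \eqref{eq:lin} with $Z=\pa_tF$. By regularity, the forms $\theta_i,\theta_t,\theta_{ij}$ of $F^0$ at $0$ are independent. Complete them to a basis of $\cW^*$ by constant forms $\beta_\nu$.

First determine $Z=(u,U)=\pa_tF|_{t=0}$ from
$$\theta_i(Z)=g_{it},\quad\langle u,\sfg u\rangle=g_{tt},\quad\theta_{ij}(Z)=c_{ij}(g),\quad\beta_\nu(Z)=\beta_\nu(\pa_tF^0).$$
The coefficients involve only $F|_{t=0}$. For $g=g^0$, $Z=\pa_tF^0$ is a solution, and the derivative of the system in $Z$ at the origin is $(\theta_i,2\theta_t,\theta_{ij},\beta_\nu)$, which is invertible. The implicit function theorem gives $Z(0)$ for $g$ near $g^0$, and then the whole series $Z$. It is continuous in $g$ and converges if $g$ does.

With $e=\cD F-g$, consider next the system
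\begin{equation}\label{eq:second}
\pa_te_{it}=0,\quad\pa_te_{tt}=0,\quad\pa_tc_{ij}(e)=\tfrac12\pa_i\pa_je_{tt},\quad\beta_\nu(\pa_t^2F)=\beta_\nu(\pa_t^2F^0).
\end{equation}
By \eqref{eq:first} and \eqref{eq:theta}, third derivatives of $F$ occur only in the third group of equations. There both sides contain $\langle\sfg\,\pa_i\pa_j\pa_tf,\pa_tf\rangle$ and no other third-order term, so they cancel. The derivative $\pa_t^2F$ enters only through $\theta_i$, $2\theta_t$, $\theta_{ij}$ and $\beta_\nu$, which form a basis at $0$ for $g$ near $g^0$. Hence \eqref{eq:second} is a second-order system that can be solved for $\pa_t^2F$.

With the Cauchy data above, this system has a unique formal solution, which is $F^0$ for $g=g^0$. Each of its coefficients is a continuous function of finitely many coefficients of $g$. It converges if $g$ does, by the Cauchy--Kovalevskaya theorem. At $t=0$ we have $e_{ij}=0$ by induction, and $e_{it}=e_{tt}=c_{ij}(e)=0$ by the choice of $Z$. Now \eqref{eq:second} gives $e_{it}=e_{tt}=0$ identically, then $c_{ij}(e)=0$, and so $\pa_te_{ij}=0$. Thus $e=0$.
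\end{proof}

\begin{theorem}\label{th:local}
Let $\cL$ be a pattern and $g$ a Riemannian metric near $0\in\R^n$.

1) If $N+\rho_{n-1}\ge s_n$ and $g$ is analytic, then $g$ has a regular analytic $\cL$-structure near $0$.

2) If $N+\rho_n\ge s_n+n$ and $g$ is smooth, then $g$ has a free $\cL$-structure near $0$.
\end{theorem}
\begin{proof}
Put $k=n-1$ in the first case and $k=n$ in the second, so the hypothesis reads $N-n\ge s_k-\rho_k$. Choose orthonormal coordinates in $\cE$ with $\rho(\R^k)=\rho_k$. Since squares span $\Sym_k$, there are unit vectors $\xi_1,\dots,\xi_{N-n}\in\R^k$ such that the forms $\langle\xi_b,\cdot\rangle^2$ and $\cL|_{\R^k}$ together span $\Sym_k$.

For a unit vector $\xi\in\R^p$, the map
$$y\mapsto\big(y+(\sin\langle\xi,y\rangle-\langle\xi,y\rangle)\xi,\ 1-\cos\langle\xi,y\rangle\big)$$
is an isometric immersion of $\R^p$ in $\R^{p+1}$. Composing these maps for $\xi_1,\dots,\xi_{N-n}$ gives an analytic isometric immersion $f^0:\R^n\to\cE$ with
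$$f^0(x)=\big(x,\tfrac12\langle\xi_1,x\rangle^2,\dots,\tfrac12\langle\xi_{N-n},x\rangle^2\big)+O(|x|^3).$$
For $F^0=(f^0,I)$ we have, at $0$, $\theta_i(Z)=u_i$ and $\theta_{ij}(Z)=\sum_bu_{n+b}\,\xi_{b,i}\xi_{b,j}-\frac12U_{ij}$. By the choice of the $\xi_b$, the $\theta_i$ $(i\le n)$ and $\theta_{ij}$ $(i\le j\le k)$ are independent. So $F^0$ is regular, and in the second case it is free at $0$.

We may assume $g_{ij}(0)=\delta_{ij}$, after a linear change of coordinates preserving the hyperplane $x_n=0$. By \eqref{eq:chain}, such a change preserves regularity. The Taylor series of $g^\epsilon=\sum g_{ij}(\epsilon x)\,dx_idx_j$ tends to that of $\cD F^0$ as $\epsilon\to0$. For small $\epsilon$, Lemma \ref{lem:janet} gives a formal pair $(f,\sfg)$ inducing $g^\epsilon$, which by continuity is regular, respectively free at $0$. Then $(\epsilon f(x/\epsilon),\sfg(x/\epsilon))$ induces $g$ formally. Its forms at $0$ are $\epsilon\theta_i(u/\epsilon,U)$ and $\theta_{ij}(u/\epsilon,U)$, so it is again regular, respectively free at $0$.

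In the first case this pair converges. In the second, Borel's lemma realizes it as the Taylor series of a smooth pair, and we apply Lemma \ref{lem:flat} with $C=\{0\}$. In both cases $f$ is an immersion, hence an embedding near $0$.
\end{proof}

\section{Ambient structures of closed manifolds}
In this section $\rM$ is a closed manifold of dimension $n$.

\subsection{General position of the tangent planes}
The tangent planes of $f(\rM)$ form an $n$-parameter family, so they cannot be expected to avoid subsets of $\Gr$ of codimension $n$ or less. Let $\rho^*$ be the largest integer such that the semialgebraic set
$$\Sigma=\{V\in\Gr:\rho(V)<\rho^*\}$$
has codimension greater than $n$.

\begin{lemma}\label{lem:rhostar}
Every pattern satisfies $\rho^*\ge\rho_n-n^{3/2}$. The diagonal pattern satisfies $\rho^*\ge\min(N-n,s_n)$.
\end{lemma}
\begin{proof}
Let $j=\lfloor\sqrt n\rfloor$, and complexify $\cE$, $\cL$ and $\Gr$. Fix $V_0$ with $\rho(V_0)=\rho_n$, and let $S=\{V:\dim(V\cap V_0)\ge n-j\}$. By \eqref{eq:mono}, $\rho\ge\rho_n-jn$ on $S$. We claim that $S$ meets every closed irreducible subvariety $T$ of codimension at most $n$. It follows that the variety $\{\rho<\rho_n-jn\}$ has complex codimension greater than $n$, and its real points have real codimension greater than $n$.

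If $N-n\le j$, then $S$ is the whole Grassmannian. Otherwise it is the Schubert variety of the partition $\mu$ with $n-j$ parts equal to $N-n-j$. We use standard Schubert calculus \cite[\S9.4]{Fu}. The class of $T$ is a nonzero, nonnegative combination of Schubert classes $\sigma_\lambda$ with $|\lambda|\le n$. Each product $\sigma_\lambda\sigma_\mu$ is a nonnegative combination of Schubert classes. It is nonzero exactly when $\lambda_i+\mu_{n+1-i}\le N-n$ for all $i$, that is, when $\lambda_{j+1}\le j$. This holds because $|\lambda|<(j+1)^2$. So $[T][S]\ne0$, which proves the claim.

For the diagonal pattern, consider the maps $\ell:\R^n\to\cE$ with $\rho(\ell)<\min(N-n,s_n)$. Choose a basis of $\ell^*\cL$ among the $\ell_a^2$. At least $n+1$ other forms $\ell_a$ have their squares in the proper subspace of $\Sym_n$ spanned by this basis. Once the basis is fixed, each of them is confined to a quadric. So these maps form a set of codimension at least $n+1$. The injective maps form a fiber bundle over $\Gr$, so the same holds for the corresponding planes.
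\end{proof}

The next lemma moves the tangent planes off $\Sigma$ while keeping the induced metric fixed.

\begin{lemma}\label{lem:position}
Every free pair $F$ on $\rM$ is a $C^2$ limit of free pairs $F'$ with $\cD F'=\cD F$ and $\rho(df'_x)\ge\rho^*$ for all $x\in\rM$.
\end{lemma}
\begin{proof}
Let $\gamma=\cD F$ and $V_x=df(T_x\rM)$. Fix $x$ and a linear map $\phi$ from $T_x\rM$ to the $\sfg(x)$-orthogonal complement of $V_x$. Such maps represent all tangent vectors to $\Gr$ at $V_x$. We claim that there is $Z=(u,U):\rM\to\cW$ with $P_FZ=0$ and $du_x=\phi$.

Choose $Z'=(u',0)$ with $u'(x)=0$ and $du'_x=\phi$. Then $e=P_FZ'$ vanishes at $x$. In coordinates that are $\gamma$-orthonormal at $x$, choose a vector field $\Xi$ whose $1$-jet at $x$ is zero and which satisfies
$$\pa_i\pa_j\Xi^k=-\tfrac12(\pa_ie_{jk}+\pa_je_{ik}-\pa_ke_{ij})\quad\text{at }x .$$
The tensor $P_F(dF(\Xi))$ is the Lie derivative of $\gamma$ along $\Xi$, and its $1$-jet at $x$ is that of $-e$. So for $Z''=Z'+dF(\Xi)$, the tensor $P_FZ''$ has zero $1$-jet at $x$. Since $Q_F$ has order zero, $Z=Z''-Q_FP_FZ''$ has the same $1$-jet at $x$ as $Z'$. This proves the claim.

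By compactness there are $Z_1,\dots,Z_p\in\ker P_F$ whose variations of $V_x$ span $T_{V_x}\Gr$ for every $x$. Consider a formal series in $\tau\in\R^p$,
$$F_\tau=F+\sum_\nu\tau_\nu Z_\nu+\sum_{|\alpha|\ge2}\tau^\alpha Z_\alpha .$$
The coefficient of $\tau^\alpha$ in $\cD F_\tau$ is $P_FZ_\alpha$ plus a tensor determined by terms of lower degree. Using $Q_F$, we choose the $Z_\alpha$ so that $\cD F_\tau=\gamma$ formally. Apply Borel's lemma, and then Lemma \ref{lem:flat} for families with $C=\rM\times\{0\}$. We get a smooth family of free pairs $F'_\tau$ with $\cD F'_\tau=\gamma$ for small $\tau$, whose $2$-jet along $C$ is as close as we wish to that of $F_\tau$. In particular, $(x,\tau)\mapsto df'_\tau(T_x\rM)$ is a submersion to $\Gr$ near $C$. The preimage of $\Sigma$ is a finite union of submanifolds of dimension less than $p$, so it misses $\rM\times\{\tau\}$ for almost every small $\tau$.
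\end{proof}

\subsection{Thickening a free pair}
\begin{lemma}\label{lem:thick}
Let $\rM$ be a submanifold of a $k$-manifold $X$, and let $F$ be a free pair on $X$ with
$$N+\rho(df_x)\ge s_k+2k+n+2\qquad\text{for all }x\in\rM,$$
where $df_x$ is taken on $T_xX$. Then there is a free pair $\tilde F$ near $\rM\times\{0\}$ in $X\times\R$, equal to $F$ at $t=0$, such that $\cD\tilde F-\cD F-dt^2$ vanishes to infinite order at $t=0$.
\end{lemma}
\begin{proof}
The indices $i,j$ refer to $X$. Let $\cK\subset X\times\cW$ be the common kernel of the $\theta_i$ and $\theta_{ij}$. It is a vector bundle of rank $N+\dim\cL-k-s_k$. Put $h(Z,Z')=\langle u,\sfg u'\rangle$, a positive semidefinite form on $\cW$. Its null vectors in $\cK_x$ are the $(0,U)$ with $f^*U=0$ at $x$, and they form a space of dimension $\dim\cL-\rho(df_x)$. So for $x\in\rM$, the rank of $h$ on $\cK_x$ is
$$N+\rho(df_x)-k-s_k\ \ge\ \kappa:=n+k+2 .$$
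Cover $\rM$ by finitely many relatively open sets, over each of which $\cK$ has a subbundle $\cH$ of rank $\kappa$ on which $h$ is positive-definite.

By \eqref{eq:first}, the statement about $\cD\tilde F$ follows if the forms of $\tilde F$ satisfy
\begin{equation}\label{eq:cyl}
\theta_i(\pa_t\tilde F)=0,\qquad\theta_{ij}(\pa_t\tilde F)=0,\qquad\theta_t(\pa_t\tilde F)=1
\end{equation}
to infinite order at $t=0$. Write $Z_r=\pa_t^r\tilde F|_{t=0}$. At order zero, \eqref{eq:cyl} says that $Z_1$ is a section of $\cK$ with $h(Z_1,Z_1)=1$. At order $r\ge1$ it prescribes $\theta_i(Z_{r+1})$, $\theta_{ij}(Z_{r+1})$ and $h(Z_1,Z_{r+1})$ in terms of $F,Z_1,\dots,Z_r$. These forms are independent, because $\theta_t=h(Z_1,\cdot)$ does not vanish on $\cK$. So the admissible $Z_{r+1}$ are the sections of an affine bundle with direction $\cK\cap\ker\theta_t$. This bundle does not depend on the coordinates, by \eqref{eq:chain}, and it has smooth sections. By Borel's lemma, it remains only to choose $Z_1$ and $Z_2$ near $\rM$ so that $\tilde F$ is free on $\rM\times\{0\}$.

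We take $Z_1=Z/h(Z,Z)^{1/2}$ for a section $Z$ of $\cK$, and exclude two sets of $1$-jets of $Z$ at points $x\in\rM$. The first consists of the jets for which $h(Z,\cdot)$ vanishes on $\cH_x$. It has codimension $\kappa$ in the fiber. Outside it $h(Z,Z)>0$, and $\cH'=\cH_x\cap\ker\theta_t$ has dimension $\kappa-1$. The second consists of the jets for which the $k$ forms $\theta_{it}$ are dependent on $\cH'$. By \eqref{eq:theta},
$$\theta_{it}=h(\pa_iZ_1,\cdot)+(\text{terms depending only on $F$ and $Z_1(x)$}).$$
Adding $\eta_i\in\cH'$ to $\pa_iZ(x)$ therefore adds $h(\eta_i,\cdot)/h(Z,Z)^{1/2}$ to $\theta_{it}$. So the $k\times(\kappa-1)$ matrix $(\theta_{it}|_{\cH'})$ depends submersively on the jet. The second set is thus a finite union of submanifolds of codimension at least $\kappa-k$ in the fiber. Both codimensions exceed $n=\dim\rM$, so by Thom's transversality theorem some section $Z$ avoids these sets for every member of the cover.

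Similarly, $\theta_{tt}=h(Z_2,\cdot)+(\text{terms depending only on $F$ and $Z_1$})$, and we may add to $Z_2(x)$ any vector of $\cH'$. The admissible $Z_2(x)$ for which $\theta_{tt}|_{\cH'}$ lies in the span of the $\theta_{it}|_{\cH'}$ form an affine subbundle of codimension $\kappa-1-k=n+1$. A generic $Z_2$ avoids these subbundles over $\rM$.

Now at each point of $\rM\times\{0\}$, the forms $\theta_{it},\theta_{tt}$ are independent on $\cH'$, while the independent forms $\theta_i,\theta_{ij},\theta_t$ vanish on $\cH'$. So $\tilde F$ is free there, and hence on a neighborhood.
\end{proof}

\begin{theorem}\label{th:global}
If $N+\rho^*\ge s_n+4n+5$, every closed smooth Riemannian $n$-manifold $(\rM,g)$ has an $\cL$-structure. In particular, this holds if $N+\rho_n\ge s_n+n^{3/2}+4n+5$.
\end{theorem}
\begin{proof}
The second statement follows from the first and Lemma \ref{lem:rhostar}. Note that $N\ge4n+5$, since $\rho^*\le s_n$.

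We first find a free pair $(f,I)$. A generic map $f:\rM\to\cE$ is an embedding whose tangent planes avoid $\Sigma$. At a point with tangent plane $V$, the pair $(f,I)$ is free exactly when the map
$$V^\perp\to\Sym_n/f^*\cL,\qquad u\mapsto\big(\langle\pa_i\pa_jf,u\rangle\big)$$
is onto. For a fixed $1$-jet, this linear map can be prescribed arbitrarily through the second derivatives of $f$. When $V\notin\Sigma$, the maps that are not onto have codimension at least $(N-n)-(s_n-\rho^*)+1>n$. So $(f,I)$ is free for generic $f$.

Multiplying $f$ by a small constant preserves freeness and makes $g-\langle df,df\rangle$ positive-definite. By Nash's embedding theorem \cite{Na56}, there are finitely many smooth functions $\psi_\nu$ with
$$g=\langle df,df\rangle+d\psi_1^2+\dots+d\psi_q^2 .$$
It is therefore enough to show that if a metric $\gamma$ has a free $\cL$-structure $F$, then so does $\gamma+d\psi^2$, for any smooth function $\psi$.

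By Lemma \ref{lem:position} we may assume $\rho(df_x)\ge\rho^*$ everywhere. Apply Lemma \ref{lem:thick} with $X=\rM$, and then to the resulting pair on a neighborhood $X$ of $\rM$ in $\rM\times\R$. In the second application the tangent planes along $\rM$ contain the earlier ones, so $\rho\ge\rho^*$ still holds by \eqref{eq:mono}. The two applications require $N+\rho^*\ge s_n+3n+2$ and $N+\rho^*\ge s_{n+1}+3n+4=s_n+4n+5$.

We obtain a free pair near $C=\rM\times\{0\}\subset\rM\times\R^2$ which induces $\gamma+dt_1^2+dt_2^2$ to infinite order on $C$. Lemma \ref{lem:flat} replaces it by a free pair $F'=(f',\sfg')$ that induces this metric exactly near $C$, with $f'|_C$ close enough to $f$ to be an embedding. Since $f'$ is an immersion, it embeds a neighborhood of $C$. For small $\epsilon$, the embedding
$$\phi(x)=\big(x,\ \epsilon\cos(\psi(x)/\epsilon),\ \epsilon\sin(\psi(x)/\epsilon)\big)$$
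has its image in that neighborhood, and pulls $\gamma+dt_1^2+dt_2^2$ back to $\gamma+d\psi^2$. By Lemma \ref{lem:lin}, $F'\circ\phi$ is a free $\cL$-structure of $\gamma+d\psi^2$.
\end{proof}

\section{Application to diagonal and sparse metric operators}
\subsection{Diagonal operators}
Let $\cL$ be the diagonal pattern and $\sfg=\mathrm{diag}(w_1,\dots,w_N)$. Free pairs exist only if $2N\ge s_n+n$. Below this range we can still invert the linearization, by an operator of high order.

\begin{lemma}\label{lem:generic}
Let $2N>s_n$ and $m=ns_n$. There is a nonzero polynomial $\Delta$ in the $(m+2)$-jet of $F=(f,w)$ with the following property. On any open subset of $\R^n$, the hypothesis of Gromov's theorem holds for the set $\cA$ of pairs on which $\Delta$ vanishes nowhere.
\end{lemma}
\begin{proof}
Here $P_F(u,v)=\sum_a(2w_a\,df_a\,du_a+v_a\,df_a^2)$. Its formal adjoint sends a symmetric matrix function $\sigma$ to the $2N$ functions
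$$P_F^*\sigma=\big(-2\,\mathrm{div}(w_a\sigma\nabla f_a),\ \langle\nabla f_a,\sigma\nabla f_a\rangle\big)_{a=1,\dots,N}.$$
At the origin, $j^m(P_F^*\sigma)=\Phi\cdot j^{m+1}\sigma$, where $\Phi$ is a matrix whose entries are polynomials in $j^{m+2}F$. We claim that for almost every $j^{m+2}F$, the equation $\Phi\cdot j^{m+1}\sigma=0$ forces $A:=\sigma(0)$ to vanish. Put $\ell_a=\nabla f_a(0)$. We may assume $\ell_a\ne0$ and $w_a(0)\ne0$ for all $a$.

First consider solutions with $A\ne0$ and $A\ell_a=0$ for some $a$, say $a=1$. Put $b=(\mathrm{div}\,\sigma)(0)$, and let $H_a$ be the value at $0$ of $\nabla^2f_a+w_a^{-1}dw_a\,df_a$. The map from $j^{m+2}F$ to $(\ell_a,H_a)_a$ is a submersion, and $(P_F^*\sigma)(0)=0$ reads
\begin{equation}\label{eq:zero}
\langle\ell_a,A\ell_a\rangle=0,\qquad\langle b,\ell_a\rangle+\mathrm{Tr}(AH_a)=0\qquad(a=1,\dots,N).
\end{equation}
Fix $(\ell_1,H_1)$. The $(A,b)$ that satisfy $A\ell_1=0$ and \eqref{eq:zero} for $a=1$ form a vector space of dimension $s_{n-1}+n-1=s_n-1$. Up to scale they depend on $s_n-2$ parameters. For each of them with $A\ne0$, \eqref{eq:zero} confines $(\ell_a,H_a)_{a\ge2}$ to a set of codimension at least $2N-2>s_n-2$. So such solutions exist only for a null set of jets of $F$.

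Next consider the semialgebraic set $T$ of all $(j^{m+2}F,j^{m+1}\sigma)$ with $\Phi\cdot j^{m+1}\sigma=0$ and $A\ell_a\ne0$ for all $a$. Fix the jet of $\sigma$ and put $Y_a=\sigma\nabla f_a$, a vector field that does not vanish at $0$. A variation $u$ of $f_a$ changes $\langle\nabla f_a,\sigma\nabla f_a\rangle$ by $2Y_au$ to first order. A variation $v$ of $w_a$ leaves that function unchanged, and changes $\mathrm{div}(w_aY_a)$ by $Y_av+(\mathrm{div}\,Y_a)v$. Both operators map $(m+1)$-jets onto $m$-jets. So the equations cut out a submanifold of codimension $2N\binom{n+m}{n}$ in the space of jets of $F$. The jet of $\sigma$ has $s_n\binom{n+m+1}{n}$ parameters, which is fewer by \eqref{eq:count}. Hence $T$ has smaller dimension than the space of jets of $F$, and it projects to a null set. This proves the claim.

Let $\Delta$ be a minor of $\Phi$ of the largest size that is not identically zero. Where $\Delta\ne0$, the rows through this minor span the row space of $\Phi$. By the claim, for almost every jet of $F$, each entry of $\sigma(0)$, viewed as a linear form in $j^{m+1}\sigma$, is a combination of these rows. By Cramer's rule the coefficients are polynomials divided by $\Delta$, so by continuity the identity holds wherever $\Delta\ne0$. Translation invariance now gives an operator $R_F$ of order $m$ with $R_FP_F^*=\mathrm{id}$ for $F\in\cA$, with coefficients smooth in $j^{m+2}F$. Taking formal adjoints gives $P_FR_F^*=\mathrm{id}$, and the coefficients of $R_F^*$ are smooth functions of $j^{2m+2}F$.
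\end{proof}

\begin{theorem}\label{th:diag}
Consider decompositions $g=\sum_{a=1}^Nw_a\,df_a^2$ of a Riemannian metric in dimension $n\ge2$, with smooth $w_a>0$ and a smooth embedding $f=(f_1,\dots,f_N)$.

1) If $N<n(n+1)/4$, a generic metric has no such decomposition near $0$.

2) If $N\ge n(n+1)/4$, every analytic metric has an analytic one near each point.

3) If $N>n(n+1)/4$, a generic smooth metric has one near $0$.

4) If $N\ge n(n+3)/4$, every smooth metric has one near each point.

5) If $N\ge\max\{(n+1)(n+10)/4,\ 4n+5\}$, every smooth metric on a closed manifold has a global one.
\end{theorem}
For $n\ge7$ the maximum in 5) is its first entry. If we extend the $w_a$ to positive functions on $\R^N$, then 5) gives an isometric embedding in a space with global orthogonal coordinates, $(\R^N,\sum_aw_a(z)\,dz_a^2)$. By 1), the coefficient $1/4$ of $n^2$ cannot be lowered for any manifold.

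\begin{proof}
No decomposition exists for $N<n$, and each of the hypotheses in 2)--5) implies $N\ge n$. By Example \ref{ex:diag}, $N+\rho_k=\min(2N,N+s_k)$. So 1) follows from Proposition \ref{prop:lower}, and 2) and 4) follow from Theorem \ref{th:local}. Under the hypothesis of 5), Lemma \ref{lem:rhostar} gives $N+\rho^*\ge\min(2N-n,N+s_n)\ge s_n+4n+5$, and Theorem \ref{th:global} applies.

For 3), let $\mathcal U$ be the interior of the set of Taylor series $\cD F$, where $F$ runs over the formal pairs with $\Delta\ne0$ at $0$. A smooth metric with Taylor series in $\mathcal U$ has a decomposition near $0$, by Borel's lemma and Lemmas \ref{lem:generic} and \ref{lem:flat}. It remains to show that $\mathcal U$ is dense. Convergent series are dense, and by Theorem \ref{th:local} each analytic metric is induced by a regular analytic pair $F$. Adding an arbitrarily small polynomial of degree at most $m+2$ to $F$ gives a regular analytic pair $F^0$ with $\Delta\ne0$ at $0$. By Lemma \ref{lem:janet}, every series close to $\cD F^0$ is induced by a formal pair close to $F^0$. Thus $\cD F^0\in\mathcal U$, and $\cD F^0$ is as close as we wish to $\cD F$.
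\end{proof}

\begin{example}
The Fubini--Study metric on $\mathbb{CP}^2$ has no local orthogonal coordinates \cite{GM}. By 2), the smallest ambient space in which it locally has a diagonal metric operator is $\R^5$.
\end{example}

\subsection{Block-diagonal and sparse operators}
\begin{proposition}\label{prop:block}
Let $\cL$ consist of the symmetric block-diagonal matrices with blocks of sizes $b_1\ge\dots\ge b_p$, where $p\ge2$, $b_1+b_2<n$ and $N=\sum b_i\ge n$. Every analytic metric in dimension $n$ locally has an $\cL$-structure if and only if
$$\sum_ib_i(b_i+3)\ge n(n+1).$$
\end{proposition}
For $n=10$, the least local dimension is thus $55$ for a constant operator, $28$ for a diagonal one, and $22$ for one with $2\times2$ blocks.
\begin{proof}
With $d=\dim\cL=\sum s_{b_i}$, the inequality says $N+d\ge s_n$. It is necessary by Proposition \ref{prop:lower}. For generic $\ell:\R^{n-1}\to\cE$, the space $\ell^*\cL$ is the sum of the symmetric squares of generic subspaces of $(\R^{n-1})^*$ of dimensions $b_i$. Its annihilator is the space of quadrics containing these subspaces. By \cite[Theorem 3.2]{CCG}, if $b_1+b_2\le k$, the quadrics containing generic subspaces of $\mathbb C^k$ of dimensions $b_i$ form a space of dimension $\max(s_k-\sum s_{b_i},0)$. Real subspaces are Zariski dense, so $\rho_{n-1}=\min(d,s_{n-1})$, and Theorem \ref{th:local} applies.
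\end{proof}

A {\it sparsity pattern} consists of all symmetric matrices that vanish outside a given symmetric set of positions containing the diagonal. Its dimension $d$ is the number of these positions on or above the diagonal.

\begin{proposition}\label{prop:sparse}
Fix an integer $b\ge1$ and $\epsilon>0$, and let $n$ be large enough in terms of them. Let $\cL$ be a sparsity pattern with at most $b$ positions in each row. If $N+d\ge(1+\epsilon)s_n$, every closed smooth Riemannian $n$-manifold has an $\cL$-structure. If $N+d<s_n$, a generic metric has none, even locally.
\end{proposition}
For instance, the least dimension for tridiagonal metric operators is $(1+o(1))n^2/6$.
\begin{proof}
The last statement follows from Proposition \ref{prop:lower}. For the first, let $d'=\min\big(d,\lfloor(1-\frac1{4b})s_n\rfloor\big)$. Since $d\ge N$, we have $d\ge s_n/2$, so $d'\to\infty$ with $n$. Select $d'$ of the positions on or above the diagonal. Form a graph on $\{1,\dots,N\}$ with an edge $pq$ for each selected position $(p,q)$, $p<q$. For each selected position $(p,p)$, add a new vertex $p'$ and an edge $pp'$. This graph has $d'$ edges and degrees at most $b$.

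Edwards \cite{Ed} proved that a graph of bounded degree with $d'$ edges has a proper vertex coloring with $(1+o(1))\sqrt{2d'}$ colors in which each pair of colors occurs on at most one edge. For large $n$ we get such a coloring $c$ with values in $\{1,\dots,n\}$. Define $\ell:\R^n\to\cE$ by $\ell_p=x_{c(p)}+\tau x_{c(p')}$, omitting the second term if there is no $p'$. Modulo $x_1^2,\dots,x_n^2$, the forms $\ell_p\ell_q$ and $\ell_p^2/(2\tau)$ of the selected positions tend, as $\tau\to0$, to the distinct square-free monomials $x_{c(p)}x_{c(q)}$ and $x_{c(p)}x_{c(p')}$. They are therefore independent for small $\tau\ne0$, and $\rho_n\ge d'$.

If $d'=d$, then $N+\rho_n\ge(1+\epsilon)s_n$. Otherwise $N\ge d'/b$ gives $N+\rho_n\ge(1+\frac1{2b})s_n-2$. In both cases Theorem \ref{th:global} applies for large $n$.
\end{proof}

\section{Discussion}
The ambient dimension and the freedom of the metric operator can be exchanged for one another. Up to lower-order terms, a pattern suffices for all Riemannian $n$-manifolds that are closed exactly when $N+\rho_n$ reaches $n(n+1)/2$. In particular, an operator that can be inverted entry by entry already saves half of the dimension.

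Some cases remain open. For $n\ge4$ we have not decided whether every smooth metric, and not only an analytic or generic one, has a local diagonal structure in the range $n(n+1)/4\le N<n(n+3)/4$. For general patterns, analyticity in the first part of Theorem \ref{th:local} should not be expected to be removable, as the preprint \cite{OA} gives a smooth counterexample for $\cL=0$ and $n=2$. We do not claim that the lower-order terms in Theorem \ref{th:global} are optimal, and we have not treated noncompact manifolds. Finally, our results are existence theorems. Explicit diagonal structures of low dimension for Stiefel and flag manifolds would be needed to use them in the computations of \cite{Ng}.

\end{document}
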